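# Geometric Tolerances Destroy Finite Termination of the Kuhn-Tucker Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether the convergence theorem of Schultz [1971] for the Kuhn-Tucker algorithm can be strengthened to finite termination on linear programs. Without its anti-zigzagging tolerance the algorithm is known to be finite. With the tolerance it can fail from every interior starting point. For any values of its parameters and every dimension $n\ge6$, we construct an open set of nondegenerate programs over a simplex on which this happens. The construction applies to halving, and to every tolerance sequence whose successive ratios stay away from 0 and 1. In contrast, both very fast sequences, such as $2^{-2^k}$, and very slow ones, such as $1/\log(k+2)$, give termination on almost every instance. When the ratios have a limit, the algorithm terminates on all rational instances if and only if that limit is zero. Feasible sets are compact and arithmetic is exact throughout.

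## 1. Introduction

A feasible direction method which looks only at the active constraints may converge to a point which is not optimal (Wolfe [1972]). The usual precaution is to count nearby constraints as active too (Zoutendijk [1960], Polak [1971]). Schultz [1971] applied it to a least squares direction of Rosen [1965], and proved that all limit points of the resulting Kuhn-Tucker algorithm are optimal for smooth convex problems. At each iteration his tolerance is restored to its initial value and then halved until the direction is long enough.

For a linear objective one would expect more. With tolerance zero, steepest descent of this kind is finite; see Chang and Murty [1989] and, for arbitrary linear programs, Langlois, Onwunta and Darbon [2026]. These are the closest earlier results. We show that the precaution destroys this property, even at a nondegenerate vertex. Neither a small perturbation of the data nor a different interior starting point restores it. Other linearly convergent methods for linear programming can have infinite runs on specially chosen data (McCormick and Shioura [2000]). We know of no earlier example for the present algorithm.

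Section 2 states the algorithm for a general sequence of tolerances. Section 3 proves linear convergence for halving, and termination theorems for fast and slow sequences. A simple degenerate example in section 4 gives the threshold for rational data. The main result is Theorem 5.1 in section 5. The last section compares it with known conditions for termination and lists the cases left open.

## 2. The Linear Program and Notation

The problem is to minimize $cx$ over a nonempty compact set

(2.1) $$X=\{x\in R^n \mid a_ix\le b_i,\ i=1,\dots,m\},\qquad a_i\neq0 .$$

Juxtaposition of vectors denotes the inner product, and a prime on a matrix denotes the transpose. An *instance* is the vector $\omega\in R^N$, $N=m(n+1)+2n$, listing all $a_i$, all $b_i$, $c$, and a starting point $x_1\in X$. "Almost every" refers to Lebesgue measure on $R^N$. Put

$$n_i=\frac{a_i}{\|a_i\|},\qquad r_i(x)=\frac{b_i-a_ix}{\|a_i\|},\qquad I(x,\varepsilon)=\{i\mid r_i(x)\le\varepsilon\}.$$

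We call $r_i$ a slack. For a set $I$ of constraints let

(2.2) $$\phi(I)=\min_{u\ge0}\Big\|c+\sum_{i\in I}u_in_i\Big\|^2,$$

and let $-d(I)$ be the minimizing residual. Equivalently, $d(I)$ is the projection of $-c$ on the cone $K(I)=\{d\mid n_id\le0,\ i\in I\}$. We have $\phi(I)=\|d(I)\|^2=-c\,d(I)$, and the multipliers satisfy $u_i\,n_id(I)=0$. Two consequences will be used.

(2.3) The vector $d(I)$ is unchanged if constraints with $n_id(I)<0$ are added to $I$ or deleted from it.

(2.4) If $I\subset \tilde I$ and $d(I)\notin K(\tilde I)$, then $\phi(\tilde I)<\phi(I)$.

The second holds because $\|c\|^2-\phi(I)$ is the squared distance from $-c$ to $K(I)$, and the nearest point is unique.

(2.5) **Definition.** A *schedule* consists of positive sequences $\varepsilon_0>\varepsilon_1>\cdots$ and $p_0\ge p_1\ge\cdots$, both tending to zero.

THE ALGORITHM

Step 1. Stop if $\phi(I(x_j,0))=0$, that is, if $x_j$ is optimal.

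Step 2. Let the *level* $k_j$ be the least $k$ with $\phi(I(x_j,\varepsilon_k))\ge p_k$. Put $I_j=I(x_j,\varepsilon_{k_j})$.

Step 3. Let $x_{j+1}=x_j+\lambda d(I_j)$, with $\lambda$ as large as feasibility permits. Increase $j$ and go to step 1.

The schedule $\varepsilon_k=2^{-k}\varepsilon$, $p_k=2^{-k}p$ gives the algorithm 5.25 - 5.28 of Schultz [1971] for a linear objective. We write $e_j=cx_j-\min_X cx$ for the error. A constraint which prevents a longer step is said to *block*.

## 3. Termination Theorems

(3.1) **Lemma.** For each program and schedule there are $\mu,U>0$ such that the following hold at nonoptimal iterates.

(a) $e_j-e_{j+1}\ge\mu\varepsilon_{k_j}$.

(b) $e_j\le U\varepsilon_k$ if $k<k_j$ or $k=0$.

(c) If $x_{j+1}$ is not optimal and $k_{j+1}\le k_j$, then $\phi(I_{j+1})<\phi(I_j)$.

Proof: Let $\mu^2$ be the least positive value of $\phi$. A blocking constraint lies outside $I_j$, so the step is longer than $\varepsilon_{k_j}$. The objective falls by $\|d(I_j)\|\ge\mu$ per unit length. This gives (a).

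Suppose $k<k_j$ and $p_k\le\mu^2$. Then $\phi(I)=0$ for $I=I(x_j,\varepsilon_k)$, so $c=-\sum_I u_in_i$ with $u\ge0$. Fix one such $u$ for each $I$. If $\bar x$ is optimal, then

$$e_j=\sum_I u_i\,[r_i(x_j)-r_i(\bar x)]\le\varepsilon_k\sum_I u_i .$$

Only finitely many values of $k$ remain. Since $X$ is compact, they are covered by enlarging $U$. This gives (b).

For (c), let $I=\{i\in I_j\mid n_id(I_j)=0\}$, so that $d(I)=d(I_j)$ by 2.3. The slacks in $I$ do not change during the step, and hence $I\subset I_{j+1}$. A blocking constraint also belongs to $I_{j+1}$, and 2.4 applies. Q.E.D.

Part (c) is the familiar reason for finiteness at tolerance zero.

(3.2) **Theorem (Rate).**

(a) If $\varepsilon_{k+1}/\varepsilon_k\ge\theta>0$ for all $k$, then $e_{j+1}\le(1-\mu\theta/U)e_j$.

(b) For every program and schedule there is an integer $C$ such that $e_j\le U\varepsilon_k$ for all iterates with $j\ge C(k+1)$.

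Proof: In case (a), 3.1(b) gives $e_j\le U\varepsilon_{k_j}/\theta$, and we apply 3.1(a).

For (b), suppose $e_j>U\varepsilon_k$. Then $k_1,\dots,k_j\le k$ by 3.1(b). Call $i<j$ a refinement at level $l$ if $k_i=l<k_{i+1}$. After the first refinement at level $l$ the error is at most $U\varepsilon_l$. By 3.1(a), at most $U/\mu$ later steps have level $l$. There are therefore at most $(k+1)(1+U/\mu)$ refinements.

The refinements divide $1,\dots,j$ into blocks, and by 3.1(c) each block has at most $2^m$ members. Thus $j\le2^m(2+U/\mu)(k+1)$. Q.E.D.

We next express the iterates in terms of $\omega$. The direction $d(I_j)$ is the projection of $-c$ on the orthogonal complement of some linearly independent set of the $a_i$. If $A$ has these columns, the direction is a positive multiple of

$$d_A=-\det(A'A)\,c+A\,\mathrm{adj}(A'A)A'c ,$$

with $d_A=-c$ for the empty set. If $x_j=P/Q$ and constraint $i$ blocks, then $x_{j+1}=P^+/Q^+$, where

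(3.3) $$P^+=(a_id_A)P+(b_iQ-a_iP)d_A,\qquad Q^+=(a_id_A)Q .$$

Starting from $P=x_1$ and $Q=1$, we regard these as integer polynomials in $\omega$. Each step offers at most $m2^m$ choices of $(A,i)$. Let $F_j$ consist of the nonzero polynomials of the two forms

(3.4) $$c(Q^+P-QP^+),$$

(3.5) $$(b_iQ-a_iP)^2\|a_l\|^2-(b_lQ-a_lP)^2\|a_i\|^2,\qquad i\ne l,$$

taken over all choices for the first $j$ steps. For some integer $D=D(m,n)$, the set $F_j$ has at most $D^j$ members, each of degree at most $Dj$.

Along an actual run, 3.4 has the value $QQ^+(e_j-e_{j+1})$, and 3.5 has the value

$$Q^2\|a_i\|^2\|a_l\|^2\,[r_i(x_j)^2-r_l(x_j)^2].$$

Also $0<|Q|,|Q^+|\le\Lambda^j$ for a constant $\Lambda$ depending on the instance, since the factors $a_id_A$ come from a finite list.

The next proof is the standard denominator argument of linear programming.

(3.6) **Theorem (Rational Data).** If $\liminf\varepsilon_k^{1/k}=0$, the algorithm terminates on every rational instance.

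Proof: Let $q$ be a common denominator of $\omega$. In an infinite run the value of 3.4 is nonzero, so its modulus is at least $q^{-Dj}$. Hence $e_j\ge(q^D\Lambda^2)^{-j}$. Taking $j=C(k+1)$ in 3.2(b) gives $\liminf\varepsilon_k^{1/k}>0$. Q.E.D.

For real data we use a Borel-Cantelli argument, as is usual in Diophantine approximation.

(3.7) **Lemma.** There is a constant $E$ such that, for almost every $\omega$ and all sufficiently large $j$, every $W\in F_j$ satisfies $|W(\omega)|\ge\exp(-Ej^2)$.

Proof: Let $W$ be a nonzero integer polynomial of degree at most $t$ in $N$ variables, and let $0<\eta<1$. We claim that the part of $[-B,B]^N$ on which $|W|<\eta^{Nt}$ has measure at most $2Nt\eta(2B)^{N-1}$.

This follows by induction on $N$, beginning with the fact that a nonzero integer has modulus at least 1. Where the leading coefficient in the last variable has modulus at least $\eta^{(N-1)t}$, the inequality forces that variable to lie within $\eta$ of one of at most $t$ complex roots.

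Now take $t=Dj$ and $\eta=(2D)^{-j}$. The measures are summable over all $j$ and all $W\in F_j$. Apply the Borel-Cantelli lemma for each integer $B$, with $E=ND\log 2D$. Q.E.D.

(3.8) **Theorem (Real Data).** Put $\delta_k=1-\varepsilon_{k+1}/\varepsilon_k$. The algorithm terminates on almost every instance if either

$$\text{(a)}\quad\limsup\frac{\log(1/\varepsilon_k)}{k^2}=\infty\qquad\text{or}\qquad\text{(b)}\quad\lim\frac{\log(1/\delta_k)}{(\log\varepsilon_k)^2}=\infty .$$

Proof: Suppose an instance satisfies 3.7 and has an infinite run. From 3.4 we get $e_j\ge\Lambda^{-2j}\exp(-Ej^2)$ for large $j$. By 3.2(b), $\log(1/\varepsilon_k)=O(k^2)$. This settles case (a).

For (b), discard the null set on which $n+1$ constraint hyperplanes meet, or on which $c$ is a combination of fewer than $n$ of the $a_i$. The solution $\bar x$ is then unique. It has a set $J$ of exactly $n$ active constraints, with independent normals and positive multipliers.

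By 3.1(a), $k_j\to\infty$, and by 3.2(b), $x_j\to\bar x$. Thus for large $j$ the set $I(x_j,\varepsilon_{k_j-1})$ is contained in $J$ and has $\phi=0$, so it equals $J$. The set $T_j=J\setminus I_j$ is nonempty, its slacks lie in $(\varepsilon_{k_j},\varepsilon_{k_j-1}]$, and it contains every blocking constraint.

We first show that $T_j$ eventually has just one member. Suppose it contains $i\ne l$, so that $n\ge2$. Both terms of 3.5 are nonzero polynomials, since their values are positive. The irreducible real polynomial $\|a_i\|^2$ divides the first to an even power and the second to an odd power. So 3.5 is nonzero and belongs to $F_j$. Since $|r_i^2-r_l^2|\le2\varepsilon_0^2\delta_{k_j-1}$, lemma 3.7 gives

$$\log(1/\delta_{k_j-1})=O(j^2)$$

along such indices $j$.

On the other hand, (b) implies $\delta_k\to0$, so 3.2(a) applies for some $\theta$. Hence $\varepsilon_{k_j-1}\le e_j/(\mu\theta)$ tends to zero at least geometrically in $j$. By (b), $j^{-2}\log(1/\delta_{k_j-1})\to\infty$. There are therefore only finitely many such $j$.

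Now write $\phi_i=\phi(J\setminus\{i\})$. A late step with $T_j=\{i\}$ makes $r_i$ zero. If it increases $r_l$ for some $l\in J$, then $d(J\setminus\{i\})=d(J\setminus\{i,l\})$ by 2.3. This direction is not in $K(J\setminus\{l\})$, so $\phi_l<\phi_i$ by 2.4.

Among the indices occurring in infinitely many $T_j$, choose $i$ with $\phi_i$ largest. After a sufficiently late occurrence, $r_i$ is zero and no later step increases it. So $i$ cannot occur again, a contradiction. Q.E.D.

Remark: The sequence $\varepsilon_k=2^{-2^k}$ satisfies 3.6 and 3.8(a). The sequence $\varepsilon_k=1/\log(k+2)$ satisfies 3.8(b).

## 4. An Example in the Plane

(4.1) **Theorem.** Suppose $\varepsilon_{k+1}/\varepsilon_k\ge\theta>0$ for all $k$. Then there is a degenerate rational program in two variables on which every run starting off a certain line is infinite.

Proof: Choose rational numbers $s\in(0,1)$ and $h\in(0,\varepsilon_0/2)$ with $(1-s)/(1+s)\le\theta$. Minimize $Lz$ subject to

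$$z\ge y,\quad z\ge sy,\quad z\ge-y,\quad z\ge-sy,\quad z\le h .$$

Call the first two constraints right and the next two left. We have $\phi(I)=0$ exactly when $I$ contains a constraint of each kind. Choose the integer $L$ so large that all other values of $\phi$ exceed $p_0$.

If $I$ has no left constraint, then $d(I)$ is a positive multiple of

- $-(1,s)$, if $I$ contains $z\ge sy$;
- $-(1,1)$, if its only right constraint is $z\ge y$;
- $-(0,1)$, if it has no right constraint.

The remaining cases are mirror images. From a point with $0<|y|<z$, none of these directions leads to the solution $(0,0)$.

At a point $(t,t)$ with $t>0$, the smaller left slack is $M=(1+s)t/\sqrt{1+s^2}<\varepsilon_0$. The algorithm selects the largest tolerance below $M$, and this is at least $\theta M$. The slack of $z\ge sy$ is $M(1-s)/(1+s)\le\theta M$. The direction is therefore $-(1,s)$, which again misses the origin. The point $(-t,t)$ is symmetric.

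Every step ends on $z=|y|$. Hence $y\neq0$ is preserved, and the run is infinite. Q.E.D.

(4.2) **Corollary.** Suppose $\varepsilon_{k+1}/\varepsilon_k$ has a limit. The algorithm terminates on all rational instances if and only if the limit is zero.

Proof: A zero limit gives $\varepsilon_k^{1/k}\to0$, and 3.6 applies. A positive limit bounds the ratios away from zero, and 4.1 applies. Q.E.D.

This example depends on four lines passing through one point. The next one depends on no coincidence in the data.

## 5. An Open Set of Programs on a Simplex

(5.1) **Theorem.** Let $n\ge6$, and let the schedule satisfy

$$0<\theta\le\varepsilon_{k+1}/\varepsilon_k\le\Theta<1\qquad\text{for all }k.$$

There is a nonempty open set of data $(a_i,b_i,c)$, with $m=n+1$, for each member of which the following hold.

(a) $X$ is a simplex, and the unique solution is a vertex with $n$ positive multipliers.

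(b) Every run with $r_1(x_1)>0$ is infinite. In particular this is true of every run starting in the interior of $X$.

(c) There is $\gamma>0$ such that all these runs satisfy $e_j\ge\gamma^j\,r_1(x_1)$ for all $j$.

The idea is to make the first slack regenerate itself. The step which removes it, together with the following step, creates three nearly equal slacks which are much larger than all the others. At most one tolerance can separate these three. Two adjacent ones are therefore treated as inactive together, and the resulting direction leaves the first facet again.

We begin with a cone in $R^5$. Let

$$\begin{aligned}v_1&=(4,-9,0,12,1),& v_2&=(1,12,0,8,0),& v_3&=(1,20,1,0,0),\\ v_4&=(1,-20,0,0,0),& v_5&=(1,20,-1,0,0),& g&=(1,0,0,0,-1).\end{aligned}$$

The $v_i$ form a basis. We have $gv_1=3$, and $gv_i=1$ for $i\ge2$. Define coordinates by $\xi=\sum\sigma_i(\xi)v_i$. For nonempty $T\subset\{1,\dots,5\}$, let $s_T$ be the projection of $-g$ on the cone

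$$C_T=\{\xi\mid\sigma_i(\xi)\ge0\text{ for } i\notin T\}.$$

(5.2) **Lemma.**

(a) The vectors $s_{\{1\}}$, $s_{\{2\}}$, $s_{\{3\}}$ are positive multiples of $-v_1+v_2+v_4$, of $-10v_2+v_3+v_5$, and of $-v_3$, respectively. For $T=\{3\}$ all four multipliers are positive.

(b) $\sigma_1(s_T)>0$ for $T=\{3,4\}$, $\{4,5\}$ and $\{3,4,5\}$.

Proof: Suppose that $-z\in C_T$, that $gz=1$, and that

(5.3) $$zv_i\le\|z\|^2\,gv_i\quad\text{for all } i,\text{ with equality for } i\in T.$$

Put $s=-z/\|z\|^2$. Then $-g-s$ lies in the polar cone of $C_T$ and is orthogonal to $s$. Hence $s=s_T$, and the multipliers are $(g+s)v_i$. Part (a) can now be read from the following table.

| $T$ | $z$ | $\Vert z\Vert^2$ | $zv_1,\dots,zv_5$ |
|---|---|---|---|
| $\{1\}$ | $v_1-v_2-v_4=(2,-1,0,4,1)$ | $22$ | $66,\ 22,\ -18,\ 22,\ -18$ |
| $\{2\}$ | $(10v_2-v_3-v_5)/8=(1,10,0,10,0)$ | $201$ | $34,\ 201,\ 201,\ -199,\ 201$ |
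| $\{3\}$ | $v_3$ | $402$ | $-176,\ 241,\ 402,\ -399,\ 400$ |

For (b), suppose instead that $\sigma_1(s_T)=0$. Then $s_T$ is also the projection of $-g$ on $C_T\cap\{\sigma_1=0\}$. That projection is verified by the same test, with $\sigma_1(z)=0$ and with $i=1$ omitted from 5.3.

For $T=\{3,4,5\}$ take $z=(v_3+2v_4+v_5)/4=(1,0,0,0,0)$. Then $\|z\|^2=1$, and the products $zv_i$ are $4,1,1,1,1$.

For $T=\{3,4\}$ take $z=(800v_3+801v_4)/1601$. Then $1601\|z\|^2=2001$, and the numbers $1601\,zv_i$ are $6584,\ 1361,\ 2001,\ 2001,\ 401$.

In both cases the test is met, so $s_T=-z/\|z\|^2$. In both cases also $zv_1>3\|z\|^2$, which means $(g+s_T)v_1<0$. For small $t>0$ the point $s_T+tv_1\in C_T$ is then closer to $-g$, a contradiction. Reflection in the third coordinate gives the case $\{4,5\}$. Q.E.D.

THE PROGRAM

Fix $\kappa\in(0,1)$ with $\kappa^2>\Theta$, and put

$$(q_1,\dots,q_5)=(\eta,\ 2/\theta,\ 10/\kappa,\ 1,\ 10\kappa).$$

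Write $x=(\xi,w_6,\dots,w_n)$ with $\xi\in R^5$, and let $J=\{1,\dots,n\}$. The first $n$ constraints are $r_i\ge0$, where

(5.4) $$r_i=\alpha q_i\sigma_i(\xi)-\beta_i\sum_{l\ge6}w_l\quad(i\le5),\qquad r_l=w_l\quad(6\le l\le n).$$

Here $\beta_i>0$ is chosen to make the gradient of $r_i$ a unit vector. This is possible for small $\alpha$, and $\beta_i\to(n-5)^{-1/2}$ as $\alpha\to0$. The objective is

$$cx=L\Big(g\xi+\sum_{l\ge6}w_l\Big),$$

and constraint $n+1$ is $cx\le h$. The positive constants are chosen in the following order: $\eta$ small, depending only on $\theta,\Theta,\kappa$; then $\alpha$ small; then $L$ large; then $h$ small.

For nonempty $T\subset J$ put $d_T=d(J\setminus T)$. Let $\dot r(T)$ be the vector of rates $\dot r_i=-n_id_T$, $i\in J$. Distances between such vectors are taken in the maximum norm.

(5.5) **Lemma.** With these choices, the following hold for this program and for all sufficiently near it.

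(a) $X$ is a simplex, $c=-\sum_Ju_in_i$ with $u>0$, and $r_i<\varepsilon_0$ on $X$ for $i\in J$. For every nonempty $T\subset J$, $\|d_T\|^2>p_0$ and $n_{n+1}d_T<0$.

(b) $\dot r_1(T)>0$ if $T$ meets $\{6,\dots,n\}$, or if $T$ is one of $\{3,4\}$, $\{4,5\}$, $\{3,4,5\}$.

(c) If $1\in T\subset\{1,\dots,5\}$, then one of two alternatives holds. Either $2|\dot r_1|<-\theta\dot r_i$ for some $i\in T$; or $\dot r_1<0$ and $\eta\dot r/|\dot r_1|$ is at distance less than $\theta\eta$ from $(-\eta,2/\theta,0,1,0,\dots,0)$.

(d) For $T=\{2\}$, $\dot r_2<0$ and $(2/\theta)\dot r/|\dot r_2|$ is at distance less than $\eta$ from $(0,-2/\theta,1/\kappa,0,\kappa,0,\dots,0)$.

(e) For $T=\{3\}$, $\dot r_i=0$ for all $i\in J\setminus\{3\}$.

Proof: Consider first the unperturbed program. The forms 5.4 are independent. Since every $gv_i$ is positive, $cx$ is a combination of them with positive coefficients. Thus $X$ is a simplex, every $d_T$ is nonzero, and $c\,d_T<0$. The choices of $L$ and $h$ complete (a).

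Suppose $T$ meets $\{6,\dots,n\}$, and let $\chi$ be the indicator vector of the intersection. The vector $-L(g,\chi)$ is the projection of $-c$ on the cone $\{w_l\ge0,\ l\notin T\}$, which contains $K(J\setminus T)$. For small $\alpha$ this vector strictly increases $r_1,\dots,r_5$. It therefore lies in $K(J\setminus T)$ and equals $d_T$.

Suppose next that $T\subset\{1,\dots,5\}$. Then $d_T=L(s_T,0)$. Indeed, the optimality conditions of 2.2 hold with

$$u_i=\frac{L(g+s_T)v_i}{\alpha q_i}\quad(i\le5),\qquad u_l=L+\sum_{i\le5}u_i\beta_i>0\quad(l\ge6).$$

Hence $\dot r_i=L\alpha q_i\sigma_i(s_T)$ for $i\le5$, and the other rates vanish. Lemma 5.2 now gives (d), (e) and the rest of (b).

For (c), suppose $\sigma_i(s_T)<0$ for some $i\ne1$. Then $i\in T$, and the first alternative holds for small $\eta$, because $s_T$ does not depend on $\eta$. If there is no such $i$, then $s_T\in C_{\{1\}}\subset C_T$. Thus $s_T=s_{\{1\}}$, and the second alternative holds with distance zero.

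Since the normals in $J$ are independent, each $d_T$ and its multipliers depend continuously on the data. Statements (a) - (d) therefore persist under small perturbations. So does (e), because the multipliers for $T=\{3\}$ are all positive and remain so. Q.E.D.

Proof of Theorem 5.1: Take any program in the neighborhood given by 5.5. Part (a) of the theorem follows from 5.5(a).

We first describe one iteration. At a nonoptimal point let $M=\max_Jr_i$, so that $0<M<\varepsilon_0$. By 5.5(a) and 2.3, constraint $n+1$ neither changes a direction nor blocks. The value $\phi(I(x,\varepsilon_k))$ is zero if $\varepsilon_k\ge M$, and exceeds $p_0$ otherwise. The selected tolerance $\tau$ is thus the largest $\varepsilon_k$ below $M$. The direction is $d_T$, where

(5.6) $$T=\{i\in J\mid r_i>\tau\},\qquad\theta M\le\tau<M .$$

Slacks outside $T$ do not decrease, and the step ends when a slack in $T$ vanishes.

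We claim that there is $\gamma_0\in(0,1)$ with the following property.

(5.7) If $r_1(x_j)>0$, then for some $l\in\{1,2,3,4\}$ the iterate $x_{j+l}$ exists and $r_1(x_{j+l})\ge\gamma_0\,r_1(x_j)$.

If $1\notin T$, or if $T$ meets $\{6,\dots,n\}$, then $r_1$ does not decrease. Otherwise 5.5(c) applies. In its first alternative the step parameter is at most $r_i/|\dot r_i|$. So $r_1$ changes by at most $\theta r_i/2\le\theta M/2<r_1/2$. In all these cases we take $l=1$.

There remains the second alternative. For $i\in T\setminus\{1\}$ we have $\dot r_i>-\theta|\dot r_1|$ and $r_i>\theta r_1$, so constraint 1 blocks. Put $\rho=r_1(x_j)/\eta$ and $r=(r_1,\dots,r_n)$. By 5.6, every entry of $r(x_j)/\rho$ is less than $\eta/\theta$. Hence

$$r(x_{j+1})/\rho=(0,\ 2/\theta,\ 0,\ 1,\ 0,\dots,0)+O(\eta).$$

Here and below the constant in $O(\eta)$ depends only on $\theta$ and $\kappa$. The comparisons which follow therefore hold when $\eta$ has been chosen small enough.

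At $x_{j+1}$, 5.6 gives $\tau/\rho\ge2-O(\eta)$, so $T=\{2\}$. By 5.5(d),

$$r(x_{j+2})/\rho=(0,\ 0,\ 1/\kappa,\ 1,\ \kappa,\ 0,\dots,0)+O(\eta).$$

At $x_{j+2}$ we have $\tau\ge\theta\rho$ and $r_3>r_4>r_5$. Thus $T$ is $\{3\}$, $\{3,4\}$ or $\{3,4,5\}$.

Suppose it is $\{3\}$, so that $r_4\le\tau<r_3$. By 5.5(e), the step makes $r_3$ zero and leaves the other entries of $r$ exactly as they were. The new maximum is $r_4\le\tau$, so the next tolerance $\tilde\tau$ comes after $\tau$ in the schedule. Since $\Theta/\kappa<\kappa$,

$$\theta r_4\le\tilde\tau\le\Theta\tau<\Theta\,r_3(x_{j+2})<r_5 .$$

Hence $T=\{4,5\}$ at $x_{j+3}$.

In every case, then, a step is taken from $x_{j+2}$ or $x_{j+3}$ with $T$ equal to $\{3,4\}$, $\{4,5\}$ or $\{3,4,5\}$, and with tolerance at least $\theta\rho/2$. The step is longer than the tolerance. It therefore raises $r_1$ by at least

$$\frac{\theta\,\dot r_1(T)}{2\eta\,\|d_T\|}\;r_1(x_j).$$

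The coefficient is positive by 5.5(b), and 5.7 follows.

If $r_1(x_1)>0$, repeated use of 5.7 shows that the run is infinite. For each $j$ it also gives an index $i\ge j$ with $r_1(x_i)\ge\gamma_0^{\,j-1}r_1(x_1)$. With the multipliers $u$ of 5.5(a),

$$e_j\ge e_i=\sum_{l\in J}u_lr_l(x_i)\ge u_1\gamma_0^{\,j-1}r_1(x_1).$$

Take $\gamma=\min(\gamma_0,u_1)$. Q.E.D.

Remarks: (1) By 3.2(a) and 5.1(c), the error lies between two geometric sequences. For halving, the convergence theorem on linear programs can thus be improved to a linear rate, but not to a superlinear one.

(2) Statement 5.1(b) survives nonlinear perturbations. Let $f$ be convex and continuously differentiable, with $\nabla f$ close enough to $c$ throughout $X$. Then $f$ decreases along every direction used, so the line search of Schultz reaches the boundary. Lemma 5.5 holds at each iterate with $\nabla f(x_j)$ in place of $c$, and the same argument applies. This includes strictly convex quadratic objectives.

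## 6. Relation to Other Termination Conditions

Calamai and Moré [1987] and Burke and Moré [1988] study sequences converging to a nondegenerate stationary point. They connect finite identification of the active constraints with convergence of the projected gradient to zero. In our notation the squared norm of the projected gradient is $\phi(I(x_j,0))$, the quantity tested in step 1.

In the runs of 5.1 this quantity always exceeds $p_0$. So even a relaxed test in step 1, with any threshold up to $p_0$, is never passed. Under halving these runs nevertheless satisfy conditions 2.5 - 2.7 of Schultz [1971], with the objective as merit function, and they converge linearly to a nondegenerate vertex. Those conditions therefore do not force the Kuhn-Tucker residual to zero. Of course an added step which moves directly to the nearby vertex would finish these examples; our results concern the algorithm as stated.

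The threshold of 4.2 also governs failure on open sets, apart from the case of limiting ratio 1.

(6.1) **Theorem.** Let $n\ge6$ and $m=n+1$, and suppose $\varepsilon_{k+1}/\varepsilon_k\to\beta<1$. The set of instances with an infinite run has an interior point if and only if $\beta>0$.

Proof: If $\beta=0$, every rational instance terminates by 3.6, and every nonempty open set contains a rational point. If $0<\beta<1$, the ratios stay away from 0 and 1. The programs of 5.1, paired with their interior points, then form the required open set. Q.E.D.

Three cases are left open.

1. We do not know whether termination holds almost everywhere for the schedules between those of 3.8 and 5.1, such as $\varepsilon_k=1/(k+1)$ or $\varepsilon_k=1/(k+1)!$.
2. We do not know whether 5.1 holds for $n=3,4,5$. It fails for $n=2$. There one of the two slacks at the optimal vertex vanishes after each late step, so $T_j$ has one member and the last part of the proof of 3.8 applies.
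3. The construction uses the restoration of the tolerance at each iteration. It does not cover the variant in which the tolerance is never increased.
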